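\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}

\DeclareMathOperator{\var}{\mathit{Var}}
\DeclareMathOperator{\RHS}{\mathit{RHS}}
\DeclareMathOperator{\In}{\mathit{In}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\nf}{{\downarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defn}{Definition}

\title{Least General Generalizations\\ Modulo Lynch-Morawska Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unification modulo a Lynch-Morawska system ($LM$-system) takes polynomial
time. We study the dual problem, anti-unification. We show that, modulo an
$LM$-system, finitely many terms either have a least general generalization
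or have no minimal generalization at all, and we give a deterministic
procedure that halts with the answer exactly in the first case.

Which case holds for two given terms is undecidable. This is so for a fixed
$LM$-system on strings, and also for a fixed $LM$-system consisting of one
non-left-linear rule in one variable. Whether a given string $LM$-system has
least general generalizations for all inputs is $\Pi^0_2$-complete. Both
questions are decidable in polynomial time for string $LM$-systems that satisfy
an additional condition on root pairs, which holds whenever there are at most
two rules.
\end{abstract}

\section{Introduction}

Lynch and Morawska~\cite{LM} gave conditions on a set of equations under which
unification can be carried out deterministically and in polynomial time, much
as in the empty theory. The convergent rewrite systems that meet these
conditions are called $LM$-systems. Hono, Galatage, Gero, Narendran and
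Subburathinam~\cite{Notes} proved that their rules do not overlap and that their
cap problem is nevertheless undecidable. Subterm-collapse is undecidable for
systems that meet the remaining conditions~\cite{GBN}. On strings, both problems
become decidable~\cite{Strings}.

In the empty theory, unification has an equally well-behaved dual. Plotkin and
Reynolds showed that any two terms have a \emph{least general generalization}
(lgg)~\cite{Plotkin,Reynolds}. Does this remain true modulo an $LM$-system? The
appendix of~\cite{Notes} offers evidence both ways. Every function symbol is
injective, and two different symbols are related by at most one equation, so
terms can be taken apart without guessing. But congruence classes can be
infinite, so the process need not stop.

Anti-unification has mostly been studied for particular axioms;
see~\cite{Survey}. It is finitary modulo associativity and
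commutativity~\cite{Alpuente}. It is nullary for two unital
symbols~\cite{Unital}, for semirings~\cite{Semirings} and for
MV-algebras~\cite{FU}, all of which are subterm-collapsing theories. Burghardt's
method~\cite{Burghardt} handles theories with regular congruence classes, which
$LM$-systems need not have. Other duals of unification are considered
in~\cite{Dual}. We know of no earlier work on anti-unification modulo
$LM$-systems, and of no earlier example of a theory with polynomial-time
unification in which the existence of an lgg is undecidable.

In Section~3 we extend the Plotkin-Reynolds algorithm to $LM$-systems. If it
halts, it returns an lgg. If it does not, every generalization can be strictly
improved. Thus an $LM$-system is unitary or nullary for anti-unification, and
never finitary or infinitary. The two cases can be one symbol apart:
\[
f(g(h(x))) \to g(x) \ \text{ is unitary}, \qquad
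f(f(g(h(x)))) \to g(x) \ \text{ is nullary}.
\]

We then prove that the existence of an lgg of two terms is undecidable for a
fixed string $LM$-system (Section~4) and for a fixed $LM$-system with one rule
and one variable (Section~5). Section~4 also shows that being unitary is
$\Pi^0_2$-complete for string $LM$-systems. In both reductions the two terms act
as the two stacks of a machine, and the lgg records its run. Running two
pushdown stores in lockstep is an old source of undecidability; see for
instance~\cite{Friedman}. Here it has to be done within the $LM$-conditions,
which forbid either stack from ever returning to an earlier content.

Finally, Section~6 shows that the two restrictions cannot be combined. For
string $LM$-systems with at most two rules, and more generally under a dual of
the ban on repeated root pairs, both the existence of an lgg of two terms and
the type of the system can be decided in polynomial time.

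\section{Notation and Preliminaries}

We follow~\cite{Term} for term rewriting. All signatures and rewrite systems are
finite. The root symbol of a term $t$ is $t(\epsilon)$, its normal form is
$t\nf$, and $=_R$ is the congruence generated by $R$. An \emph{innermost redex}
is a reducible term whose proper subterms are irreducible. Rules are always
renamed apart before their parts are unified.

A \emph{string} system has only unary symbols. We write $a_1 a_2 \cdots a_n\, t$
for the term $a_1(a_2(\cdots a_n(t) \cdots))$, so the first letter is the root,
and we omit the variable in rules. The empty word is $\lambda$.

\subsection{LM-systems}

The definitions in this subsection are those of~\cite{Notes}. The \emph{root
pair} of a rule $l \to r$ is $(l(\epsilon), r(\epsilon))$. The set $\RHS(R)$
consists of the rules of $R$, read as equations, and the non-trivial equations
$\theta(l_1) \approx \theta(l_2)$ where $l_1 \to r_1$ and $l_2 \to r_2$ are
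rules and $\theta$ is a most general unifier of $r_1$ and $r_2$. Equations are
taken up to renaming and exchange of sides. A set of equations is
\emph{quasi-deterministic} if no side is a variable, the two sides of each
equation have different roots, and no two equations have the same unordered pair
of roots.

A system is \emph{right-reduced} if its right-hand sides are irreducible, and
\emph{almost-left-reduced} if the proper subterms of its left-hand sides are. An
\emph{$LM$-system} is a convergent, right-reduced and almost-left-reduced system
$R$ such that
\begin{itemize}
\item[(i)] $R$ is non-subterm-collapsing: no term is $R$-equal to one of its
  proper subterms,
\item[(ii)] $R$ is forward-closed, and
\item[(iii)] $\RHS(R)$ is quasi-deterministic.
\end{itemize}
We use forward-closure only through the following characterization.

\begin{theorem}[\cite{BGLN}]\label{onestep}
A convergent system is forward-closed if and only if each innermost redex
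rewrites to its normal form in a single step.
\end{theorem}

The next result is needed only in Section~6.

\begin{theorem}[{\cite[Corollaries 4.6 and 4.12]{Notes}}]\label{nooverlap}
In an $LM$-system, no left-hand side unifies with the left-hand side of another
rule, or with a proper non-variable subterm of any left-hand side.
\end{theorem}

We will have to check several times that a system is an $LM$-system. For
irreducible terms $t$ and $t'$, write $t \rhd t'$ if $t'$ is an argument of $t$,
or if $t = \sigma(r)$ and $t'$ is an argument of $\sigma(l)$ for some rule
$l \to r$.

\begin{lemma}\label{check}
Let $R$ be a terminating system that has the property stated in
Theorem~\ref{nooverlap}, and in which no left-hand side unifies with a
non-variable subterm of a right-hand side. If $\RHS(R)$ is quasi-deterministic
and $\rhd$ has no cycle, then $R$ is an $LM$-system.
\end{lemma}

\begin{proof}
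There are no critical pairs, so $R$ is convergent. It is clearly right-reduced
and almost-left-reduced. If $\sigma(l)$ is an innermost redex, then $\sigma(x)$
is irreducible for all $x \in \var(l)$. Since $\sigma(r)$ has no redex at a
non-variable position of $r$, it is irreducible. So $R$ is forward-closed by
Theorem~\ref{onestep}.

By the same theorem, $f(u_1, \ldots, u_n)\nf \rhd u_j\nf$ for all terms
$u_1, \ldots, u_n$ and all $j$. Hence $u\nf \rhd^+ t\nf$ whenever $t$ is a proper
subterm of $u$, and $t =_R u$ would give a cycle.
\end{proof}

\subsection{Generalizations}

Write $s \lesssim t$ if $\sigma(s) =_R t$ for some substitution $\sigma$. A
\emph{generalization} of $t_1, \ldots, t_k$ is a term $G$ with $G \lesssim t_i$
for all $i$. It is an \emph{lgg} if $H \lesssim G$ for every generalization $H$.
It is \emph{minimal} if $G \lesssim H$ implies $H \lesssim G$ for every
generalization $H$.

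A set of generalizations is \emph{complete} if every generalization is
$\lesssim$ some member of the set. A problem $t_1, \ldots, t_k$ is
\emph{unitary} if it has an lgg, and \emph{nullary} if it has no complete set of
pairwise incomparable generalizations. The members of such a set are minimal, so
a problem with no minimal generalization is nullary. A system is \emph{unitary}
if all its problems are, and \emph{nullary} if one of them is. If all pairs of
terms have lggs, then the system is unitary, by induction on $k$
(cf.~\cite[Proposition~2.7]{FU}).

\section{Generalization Modulo LM-Systems}

Throughout this section $R$ is an $LM$-system. The Plotkin-Reynolds algorithm
descends into its input terms for as long as they have the same root. Modulo $R$
a term can be written with several different roots, and we first describe these.

\begin{defn}
A function symbol $f$ is a \textbf{head} of an irreducible term $t$ if
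$t =_R f(s_1, \ldots, s_n)$ for some terms $s_1, \ldots, s_n$. If the $s_j$ are
irreducible, we call them the \textbf{$f$-arguments} of $t$.
\end{defn}

The next lemma and its corollary are essentially contained
in~\cite[Lemmas 4.2 and 6.2]{Notes}. We prove them in the form we need.

\begin{lemma}\label{heads}
\begin{itemize}
\item[(a)] The two sides of each rule have the same variables, and no
  non-variable term is $R$-equal to a variable.
\item[(b)] For any symbols $f$ and $g$, at most one rule has root pair $(f,g)$
  or $(g,f)$.
\item[(c)] A symbol $f$ is a head of an irreducible term $t$ if and only if
  either $f = t(\epsilon)$, or $t = \sigma(r)$ for a rule $l \to r$ with root
  pair $(f, t(\epsilon))$. The $f$-arguments are unique. They are the arguments
  of $t$ in the first case and those of $\sigma(l)$ in the second.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x \in \var(l) \smallsetminus \var(r)$, then substituting $r$ for $x$ in
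$l$ gives a term that rewrites to its proper subterm $r$, contrary to~(i). The
second statement holds because no side of a rule is a variable.

(b) Two such rules are the same equation by~(iii). By termination, one cannot be
the reverse of the other.

(c) The condition is clearly sufficient. Conversely, let
$t =_R f(s_1, \ldots, s_n)$ with all $s_j$ irreducible. If $f(s_1, \ldots, s_n)$
is irreducible, then it is $t$. Otherwise it is an innermost redex, so by
Theorem~\ref{onestep} it is $\sigma(l)$ for a rule $l \to r$ with
$\sigma(r) = t$. In this case $f \neq t(\epsilon)$ by~(iii). The rule is unique
by~(b), and $t$ determines $\sigma$ on $\var(r) = \var(l)$.
\end{proof}

\begin{corollary}\label{cancel}
If $\sigma(G) =_R \tau(G)$, then $\sigma(x) =_R \tau(x)$ for all
$x \in \var(G)$.
\end{corollary}

\begin{proof}
By induction on $G$, using the uniqueness of $f$-arguments.
\end{proof}

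The following lemma is the reason why generalization involves no choices.

\begin{lemma}\label{twoheads}
If irreducible terms $s$ and $t$ have two different common heads, then
$s(\epsilon) = t(\epsilon)$.
\end{lemma}

\begin{proof}
Let $f \neq g$ be common heads, $c = s(\epsilon)$ and $d = t(\epsilon)$. We
first find an equation $e_s \in \RHS(R)$ with roots $f$ and $g$ such that $s$ is
$R$-equal to an instance of its sides, and its sides are $R$-equal to a term
with root $c$.

If $c \in \{f,g\}$, we take the rule that Lemma~\ref{heads}(c) provides for the
other head. Otherwise that lemma provides rules $l_1 \to r_1$ and $l_2 \to r_2$,
with root pairs $(f,c)$ and $(g,c)$, such that $s$ is an instance of both $r_1$
and $r_2$. Then $s$ is an instance of $\theta(r_1)$, where $\theta$ is a most
general unifier of $r_1$ and $r_2$, and we take
$\theta(l_1) \approx \theta(l_2)$.

Define $e_t$ in the same way. By~(iii), $e_s$ and $e_t$ are the same equation.
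So $t$ is $R$-equal to an instance of a term with root $c$, which means that $c$
is a head of $t$. Symmetrically, $d$ is a head of $s$. If $c \neq d$, then
Lemma~\ref{heads}(c) gives rules with root pairs $(c,d)$ and $(d,c)$,
contradicting Lemma~\ref{heads}(b).
\end{proof}

Fix $k \geq 2$. A \emph{configuration} is a tuple $\bt = (t_1, \ldots, t_k)$ of
irreducible terms. A \emph{head} of $\bt$ is a common head of its components,
and $\bt$ is \emph{stuck} if it has none. If $f$ is a head of arity $n$, then
taking $f$-arguments componentwise gives configurations $\bt^1, \ldots, \bt^n$,
the $f$-arguments of $\bt$.

\begin{defn}
Let $\bt$ be a configuration that is not stuck. If all its components have the
same root, then this root is its \textbf{principal head}. Otherwise $\bt$ has
only one head, by Lemma~\ref{twoheads}, and that one is principal. The
\textbf{children} of $\bt$ are its arguments for the principal head. A stuck
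configuration has no children. The tree obtained from a configuration $\bt$ by
repeatedly taking children is denoted by $D(\bt)$.
\end{defn}

Children can be computed by syntactic matching, by Lemma~\ref{heads}(c). If
$\bu$ occurs at depth $n$ in $D(\bt)$, then $t_i$ is $R$-equal to a term that
contains $u_i$ at depth $n$. By~(i), no configuration is a proper descendant of
itself.

As in the syntactic algorithm, we choose a separate variable $x_{\bt}$ for every
configuration $\bt$. For a finite set $S$ of configurations, define a
substitution $\eta_S$ by
\[
\eta_S(x_{\bt}) =
\begin{cases}
f(\eta_S(x_{\bt^1}), \ldots, \eta_S(x_{\bt^n}))
  & \text{if $\bt \in S$ has principal head $f$,}\\
x_{\bt} & \text{if $\bt \notin S$ or $\bt$ is stuck,}
\end{cases}
\]
where $\bt^1, \ldots, \bt^n$ are the children of $\bt$. The recursion stops
because $S$ is finite and no configuration is repeated along a branch. Induction
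along the recursion gives two facts.
\begin{itemize}
\item[(1)] The term $\eta_S(x_{\bt})$ is a generalization of $\bt$. Indeed,
  replacing each $x_{\bu}$ by $u_i$ turns it into a term $R$-equal to $t_i$.
\item[(2)] If $S \subseteq S'$, then
  $\eta_{S'}(\eta_S(x_{\bt})) = \eta_{S'}(x_{\bt})$.
\end{itemize}
We now show that nothing is lost by ignoring the heads that are not principal.

\begin{lemma}\label{cofinal}
For every generalization $G$ of $\bt$ there is a finite set $S$ such that
$G \lesssim \eta_S(x_{\bt})$.
\end{lemma}

\begin{proof}
For terms over the variables $x_{\bu}$, write $H \equiv H'$ if
$\eta_S(H) =_R \eta_S(H')$ for some finite $S$. By~(2) the equality then holds
for all larger finite sets. So $\equiv$ is a congruence, and it contains $=_R$.
We claim that for \emph{every} head $f$ of a configuration $\bu$, with
$f$-arguments $\bu^1, \ldots, \bu^n$,
\begin{equation}\tag{$*$}
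x_{\bu} \equiv f(x_{\bu^1}, \ldots, x_{\bu^n}).
\end{equation}

If $f$ is principal, take $S = \{\bu\}$. This case has the following
consequence. Given substitutions $\sigma_1, \ldots, \sigma_k$ with irreducible
values, let $\widehat\sigma(y) = x_{(\sigma_1(y), \ldots, \sigma_k(y))}$. If $w$
is a term such that every $\sigma_i(w)$ is irreducible, then
\begin{equation}\tag{$**$}
x_{(\sigma_1(w), \ldots, \sigma_k(w))} \equiv \widehat\sigma(w).
\end{equation}
This follows by induction on $w$, since a common root is a principal head.

Now let $f$ be a head of $\bu$ that is not principal. By Lemma~\ref{twoheads}
all $u_i$ have the same root $c$, and $c \neq f$. Let
$f(l_1, \ldots, l_n) \to r$ be the rule with root pair $(f,c)$. By
Lemma~\ref{heads}(c) there are substitutions $\sigma_i$ with
$u_i = \sigma_i(r)$ and $\bu^j = (\sigma_1(l_j), \ldots, \sigma_k(l_j))$.
Applying $(**)$ to $r$ and to each $l_j$ gives
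\[
x_{\bu} \;\equiv\; \widehat\sigma(r) \;=_R\;
f(\widehat\sigma(l_1), \ldots, \widehat\sigma(l_n)) \;\equiv\;
f(x_{\bu^1}, \ldots, x_{\bu^n}).
\]
This proves $(*)$.

Finally, let $\sigma_i(G) =_R t_i$, where the $\sigma_i$ have irreducible
values. By $(*)$ and induction,
$\widehat\sigma(w) \equiv x_{(\sigma_1(w)\nf, \ldots, \sigma_k(w)\nf)}$ for every
subterm $w$ of $G$. For $w = G$ this says that
$\eta_S(\widehat\sigma(G)) =_R \eta_S(x_{\bt})$ for some finite $S$.
\end{proof}

This leads to the main result of the section.

\begin{theorem}\label{alternative}
Let $R$ be an $LM$-system and $\bt$ a configuration.
\begin{itemize}
\item[(a)] If $D(\bt)$ is finite and $S$ is the set of configurations in it,
  then $\eta_S(x_{\bt})$ is an lgg of $\bt$.
\item[(b)] If $D(\bt)$ is infinite, then $\bt$ has no minimal generalization.
\end{itemize}
In particular, every $LM$-system is unitary or nullary.
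\end{theorem}

\begin{proof}
(a) For every finite set $S'$ we have
$\eta_{S'}(x_{\bt}) \lesssim \eta_{S \cup S'}(x_{\bt}) = \eta_S(x_{\bt})$
by~(2). Now apply~(1) and Lemma~\ref{cofinal}.

(b) Let $G$ be a generalization, and choose $S$ such that $G \lesssim H$, where
$H = \eta_S(x_{\bt})$. If all variables of $H$ belonged to stuck configurations,
then $D(\bt)$ would have the same shape as $H$ and be finite. So $H$ contains a
variable $x_{\bu}$ with $\bu$ not stuck. Let $S' = S \cup \{\bu\}$ and
$H' = \eta_{S'}(H)$. By (1) and~(2), $H'$ is a generalization, and
$G \lesssim H'$.

Suppose $H' \lesssim G$. Then $\theta(\eta_{S'}(H)) =_R H$ for some $\theta$,
and Corollary~\ref{cancel} gives $\theta(\eta_{S'}(x_{\bu})) =_R x_{\bu}$. Since
$\eta_{S'}(x_{\bu})$ is not a variable, this contradicts Lemma~\ref{heads}(a).
Hence $G$ is not minimal.
\end{proof}

\begin{corollary}\label{upper}
Modulo an $LM$-system, the tuples of terms that have an lgg form a recursively
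enumerable set, uniformly in the system. This set contains every tuple in which
some term has a finite congruence class.
\end{corollary}

\begin{proof}
Normalize the terms and build $D(\bt)$ level by level. If the class of some
$t_i$ is finite, then $D(\bt)$ has bounded depth. Being finitely branching, it
is finite.
\end{proof}

The two one-rule examples of the introduction are verified in the appendix.

\section{The Generalization Problem on Strings}

For a fixed $LM$-system $R$, the \emph{lgg problem} is the following.

\medskip
\noindent\underline{\textbf{Instance:}} Two terms $s$ and $t$.

\smallskip
\noindent\underline{\textbf{Question:}} Do $s$ and $t$ have an lgg modulo $R$?
\medskip

By Theorem~\ref{alternative} this is a halting problem for a process on two
terms. An arbitrary two-stack machine cannot be encoded directly, because a push
followed by a pop could restore an earlier term and cause a subterm-collapse. We
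therefore use machines that empty one stack completely while filling the other.

A \emph{shuttle} is a triple $M = (Q, \Gamma, \delta)$, where $Q$ and $\Gamma$
are disjoint non-empty finite sets, $\#$ is a further symbol, and $\delta$ is a
partial function from $Q \times (\Gamma \cup \{\#\})$ to $Q \times \Gamma^+$. Its
\emph{situations} are the triples
$(q,u,v) \in Q \times \Gamma^* \times \Gamma^*$, and its moves are
\begin{align*}
(q, au, v) &\vdash (q', u, wv)
  && \text{if } a \in \Gamma \text{ and } \delta(q,a) = (q',w),\\
(q, \lambda, v) &\vdash (q', wv, \lambda)
  && \text{if } \delta(q,\#) = (q',w).
\end{align*}
A move of the second kind is a \emph{turn}. The shuttle halts when no move
applies.

\begin{lemma}\label{shuttle}
There is a shuttle for which the set of situations from which it halts is
$\Sigma^0_1$-complete. It is $\Pi^0_2$-hard to decide whether a given shuttle
halts from every situation.
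\end{lemma}

\begin{proof}
A Fractran program is a finite list of positive fractions. It repeatedly
multiplies a positive integer by the first fraction that yields an integer, and
halts if there is none. Fractran programs simulate register
machines~\cite{Conway}, so some program has a $\Sigma^0_1$-complete halting set.
Whether a given program halts on all positive integers is
$\Pi^0_2$-complete~\cite{EGH}.

Given a program, let $m$ be the product of its denominators, and write a
positive integer as $n = mk + i + 1$ with $0 \leq i < m$. The fraction
$\varphi_i$ applied to $n$, if there is one, depends only on $i$. The successor
$n'$ of $n$ satisfies $n' - 1 = A_i k + B_i$, where $A_i = m\varphi_i$ and
$B_i = (i+1)\varphi_i - 1$ are non-negative integers.

Let $Q = \{0, \ldots, m-1\}^2$ and $\Gamma = \{0,1\}$. For those $i$ for which
$\varphi_i$ exists, put
\begin{align*}
\delta((i,j),0) &= ((i,j),\, 0),\\
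\delta((i,j),1) &= ((i,j'),\, 1^\ell 0)
  && \text{where } j + A_i = m\ell + j',\ 0 \leq j' < m,\\
\delta((i,j),\#) &= ((i',0),\, 1^\ell 0)
  && \text{where } j + B_i = m\ell + i',\ 0 \leq i' < m.
\end{align*}
Let $|u|_1$ be the number of ones in $u$, and say that $((i,0),u,\lambda)$
represents $m|u|_1 + i + 1$. If $\varphi_i$ does not exist, this situation has
no move. Otherwise the shuttle reads $u$, passing through situations
$((i,j),u',v)$ in which $m|v|_1 + j$ is $A_i$ times the number of ones read so
far. After the turn it therefore represents the successor.

From an arbitrary situation the shuttle halts or makes a turn, and every
situation produced by a turn represents a positive integer. Both statements
follow.
\end{proof}

From a shuttle $M$ we build a string system $R_M$. Its letters are those of
$Q \cup \Gamma \cup \{\#\}$, a new letter $p$, and a letter $f_{q,a}$ for each
$(q,a)$ in the domain of $\delta$. If $\delta(q,a) = (q',w)$, there are two rules
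for $f_{q,a}$:
\begin{align*}
f_{q,a}\, p &\to p\, a, & f_{q,a}\, q'\, w &\to q
  && \text{if } a \in \Gamma,\\
f_{q,\#}\, q'\, \#\, \# &\to p\, \#, & f_{q,\#}\, p\, w &\to q
  && \text{if } a = \#.
\end{align*}
The letter $p$ marks the stack being read, and the state marks the stack being
written. Each turn leaves an extra $\#$ behind, which is what prevents a
collapse. The following theorem will be proved by means of three claims
about~$R_M$.

\begin{theorem}\label{strings}
There is a string $LM$-system whose lgg problem is $\Sigma^0_1$-complete.
Deciding whether a given string $LM$-system is unitary is $\Pi^0_2$-complete.
\end{theorem}

\begin{claim}\label{RMisLM}
For every shuttle $M$, the system $R_M$ is an $LM$-system.
\end{claim}

\begin{proof}
We apply Lemma~\ref{check}. Each rewrite step removes a letter $f_{q,a}$, so
$R_M$ terminates. In the rules these letters occur only at the roots of
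left-hand sides, and two left-hand sides with the same root differ in their
second letter. So there are no overlaps.

The rules have the pairwise different root pairs $(f_{q,a},p)$ and
$(f_{q,a},q)$. Two right-hand sides unify only if they are the same word. Hence
every other equation of $\RHS(R_M)$ joins two left-hand sides with different
roots $f_{q,a}$ and $f_{\tilde q, \tilde a}$. It comes either from the
right-hand side $pa$, when $a = \tilde a$, or from the right-hand side $q$, when
$q = \tilde q$. These cases exclude each other, so $\RHS(R_M)$ is
quasi-deterministic.

A $\rhd$-step either deletes the first letter or makes a prefix
\emph{replacement} of one of the forms
\[
pa \mapsto p \ \ (a \in \Gamma), \qquad q \mapsto q'w, \qquad
p\# \mapsto q'\#\#, \qquad q \mapsto pw.
\]
Suppose there is a cycle. No step increases the number of letters outside
$\Gamma \cup \{\#\}$, so the cycle deletes only letters of $\Gamma \cup \{\#\}$.
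A replacement is then never followed by a deletion. Since the cycle cannot
consist of deletions alone, it consists of replacements alone.

No replacement removes a $\#$, so the third form does not occur in the cycle. It
is the only one that leads from $p$ to $Q$, so the fourth form does not occur
either. Thus all steps have the first form and shorten the term, or all have the
second form and lengthen it. Both are impossible.
\end{proof}

Say that a pair of terms \emph{encodes} the situation $(q,u,v)$ if its
components are, in either order, $p\,u\,\#\,y$ and $q\,v\,\#\,z$ for some
irreducible terms $y$ and $z$. Such a pair is a configuration.

\begin{claim}\label{RMsimulates}
If $\bt$ encodes a situation, then $D(\bt)$ is finite if and only if $M$ halts
from that situation.
\end{claim}

\begin{proof}
Let $a$ be the first letter of $u\#$. By Lemma~\ref{heads}(c), the heads of
$pu\#y$ are $p$ and the letters $f_{\tilde q,a}$, and the heads of $qv\#z$ are
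$q$ and the letters $f_{q,\tilde a}$. So $\bt$ is stuck if $\delta(q,a)$ is
undefined. If $\delta(q,a) = (q',w)$, then the only head of $\bt$ is $f_{q,a}$.
For $u = au'$ the child has components $pu'\#y$ and $q'wv\#z$, and encodes
$(q',u',wv)$. For $u = \lambda$ it has components $q'\#\#y$ and $pwv\#z$, and
encodes $(q',wv,\lambda)$.
\end{proof}

To determine the type of $R_M$ we must also deal with pairs that encode nothing.

\begin{claim}\label{RMjunk}
If $\bt$ is a pair of irreducible terms and $D(\bt)$ is infinite, then some
configuration in $D(\bt)$ encodes a situation.
\end{claim}

\begin{proof}
The tree is a path, and each of its steps is a $\rhd$-step in both components.
The number of letters outside $\Gamma \cup \{\#\}$ is eventually constant. From
then on only letters of $\Gamma \cup \{\#\}$ are deleted. Such a letter is not
the root of a left-hand side, so it can only be deleted from both components at
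once. This cannot go on forever. Hence some step makes a replacement in both
components, and then so do all later steps.

In each of these steps the two roots differ and the principal head is some
$f_{q,a}$. So one component begins with $pa$ and the other with $q$. While
$a \in \Gamma$, the component that begins with $p$ gets shorter, so steps with
$a = \#$ occur infinitely often. After one such step, and until the next, the
component that begins with a state has the form $qv\#z$ with $v \in \Gamma^*$.
The next such step produces components $q'\#\#y$ and $pwv\#z$, which encode a
situation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strings}]
Both upper bounds follow from Corollary~\ref{upper}. By Claims~\ref{RMisLM}
and~\ref{RMsimulates} and Theorem~\ref{alternative}, $M$ halts from $(q,u,v)$ if
and only if $pu\#x$ and $qv\#x$ have an lgg modulo $R_M$. Together with
Claim~\ref{RMjunk}, this shows that $M$ halts from every situation if and only
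if all pairs of terms have lggs, that is, if and only if $R_M$ is unitary. Now
apply Lemma~\ref{shuttle}.
\end{proof}

On strings, an lgg is a greatest common left divisor. The procedure of
Section~3 then specializes to the familiar removal of common left divisors one
generator at a time, whose termination in Garside theory comes from a
Noetherianity assumption~\cite{Garside}. Without such an assumption we obtain
the following.

\begin{corollary}
There is a left-cancellative monoid with a finite convergent presentation in
which equality and left divisibility are decidable in linear time, but in which
it is undecidable whether two elements have a greatest common left divisor.
\end{corollary}

\begin{proof}
Take the monoid presented by the fixed system of Theorem~\ref{strings}. For
words $u$ and $v$, we have $u\,x \lesssim v\,y$ if and only if $u$ is a left
divisor of $v$. Left cancellation is Corollary~\ref{cancel}. By
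Theorem~\ref{onestep}, a word can be normalized from right to left on a stack,
with at most one rewrite step for each letter. To test whether $u$ divides the
result, take the $a$-argument for each letter $a$ of $u$ in turn. By
Lemma~\ref{heads}(c), each letter costs constant time.
\end{proof}

\section{Systems with One Rule}

With symbols of higher arity, a whole shuttle can be stored in one left-hand
side. Each of the two terms then tells the other which part of that left-hand
side to use.

\begin{theorem}\label{onerule}
There is an $LM$-system that consists of a single rule $l \to c(x)$, where $l$
is non-linear and $\var(l) = \{x\}$, and whose lgg problem is
$\Sigma^0_1$-complete.
\end{theorem}

Let $M = (Q,\Gamma,\delta)$ be a shuttle, and let $J$ be the set of indices
\[
J = \Gamma \cup \{\#, b\} \cup \{e_q, d_q, s_q \mid q \in Q\}.
\]
The signature consists of constants $\top$ and $\bot$, a unary symbol $c$, and a
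symbol $f$ of arity $1 + |J|$. The arguments of $f$ after the first are indexed
by $J$. We write $\langle j_1 : t_1, \ldots, j_n : t_n \rangle$ for the term with
root $f$ that has $t_i$ at index $j_i$ and $\bot$ in all other places, including
the first. We abbreviate $\langle j : t \rangle$ to $j \cdot t$, and the dot
associates to the right.

Words over $\Gamma$, the end marker and the states are represented by
\begin{gather*}
[\lambda](t) = t, \qquad [au](t) = c(a \cdot b \cdot [u](t)),\\
\mu(t) = c(\# \cdot c(b \cdot t)), \qquad W_q(t) = e_q \cdot c(b \cdot t).
\end{gather*}
For a non-empty word $w = w'a$ let $P_w(x) = [w'](c(a \cdot x))$, so that
$P_w(b \cdot t) = [w](t)$. When $\delta(q,a) = (q',w)$, put
\[
V_{q,a}(x) =
\begin{cases}
b \cdot W_{q'}(P_w(x)) & \text{if } a \in \Gamma,\\
s_{q'} \cdot P_w(x) & \text{if } a = \#.
\end{cases}
\]
Finally, let $U_j(x) = \bot$ for $j \in \Gamma \cup \{\#,b\}$, and
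\begin{align*}
U_{e_q}(x) &= d_q \cdot x,\\
U_{d_q}(x) &= \langle\, a : V_{q,a}(x) \mid \delta(q,a) \text{ is defined}\,\rangle,\\
U_{s_q}(x) &= W_q(\mu(x)).
\end{align*}
The system $R'_M$ has the single rule
\[
f\bigl(\top, (U_j(x))_{j \in J}\bigr) \;\to\; c(x).
\]

\begin{claim}\label{oneLM}
For every shuttle $M$, the system $R'_M$ is an $LM$-system.
\end{claim}

\begin{proof}
We again apply Lemma~\ref{check}. The rule decreases the size of terms. Every
occurrence of $f$ in the rule, other than the root of the left-hand side, has
first argument $\bot$, so there are no overlaps. The set $\RHS(R'_M)$ contains
only the rule itself. A $\rhd$-step leads from a term to one of its arguments,
or from $c(t)$ to $\top$ or to some $U_j(t)$.

Call a term $v$ with $\var(v) \subseteq \{x\}$ \emph{good} if, for each subterm
$c(v')$ of $v$, the variable $x$ is a proper subterm of $v'$. By inspection,
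$\top$ and all $U_j(x)$ are good. Subterms of good terms are good. If $v'$ is
good and contains $x$, then $U_j(v')$ is good.

Suppose $\rhd$ has a cycle, and let $t$ be a smallest term on it. The successor
of $t$ is not an argument of $t$. So $t = c(t_0)$, and its successor is $v(t_0)$
for a good term $v$. Now consider any term on the cycle of the form $v(t_0)$
with $v$ good. By the choice of $t$ we have $v \neq x$. Its successor is
therefore $\tilde v(t_0)$, where either $\tilde v$ is an argument of $v$, or
$v = c(v')$ and $\tilde v$ is $\top$ or some $U_j(v')$. In each case $\tilde v$
is good.

Going around the cycle, we get $c(t_0) = v(t_0)$ for a good term $v \neq x$.
Then $v = c(v')$ and $v'(t_0) = t_0$, which is impossible because $x$ is a
proper subterm of $v'$.
\end{proof}

In this section, a pair \emph{encodes} $(q,u,v)$ if its components are, in
either order, $W_q([v](\mu(z)))$ and $[u](\mu(y))$ for some irreducible terms
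$y$ and $z$. Both components are then irreducible.

\begin{claim}\label{onesim}
If $\bt$ encodes a situation, then $D(\bt)$ is finite if and only if $M$ halts
from that situation.
\end{claim}

\begin{proof}
A configuration with a component $\bot$ has no children. Write
$\bu \Rightarrow \bu'$ if $\bu'$ is a child of $\bu$ and all other children of
$\bu$ have a component $\bot$. Then $D(\bu)$ is finite if and only if $D(\bu')$
is. By Lemma~\ref{heads}(c),
\[
(j \cdot t,\; c(t')) \;\Rightarrow\; (t,\; U_j(t')),
\]
and likewise with the components exchanged.

Let $t = [v](\mu(z))$ and let $a$ be the first letter of $u\#$. Then
$[u](\mu(y)) = c(a \cdot t')$, where $t' = b \cdot [u'](\mu(y))$ if $u = au'$,
and $t' = c(b \cdot y)$ if $u = \lambda$. Starting from $\bt$ we have
\[
(e_q \cdot c(b \cdot t),\; c(a \cdot t'))
\;\Rightarrow\; (c(b \cdot t),\; d_q \cdot a \cdot t')
\;\Rightarrow\; (U_{d_q}(b \cdot t),\; a \cdot t').
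\]
Both components of the last pair have root $f$. If $\delta(q,a)$ is undefined,
then all its children have a component $\bot$, and $D(\bt)$ is finite. If
$\delta(q,a) = (q',w)$, then one more $\Rightarrow$-step leads to
$(V_{q,a}(b \cdot t), t')$. For $a \in \Gamma$ this pair is
\[
(b \cdot W_{q'}([w](t)),\; b \cdot [u'](\mu(y)))
\;\Rightarrow\; (W_{q'}([wv](\mu(z))),\; [u'](\mu(y))),
\]
and the result encodes $(q',u',wv)$. For $a = \#$ it is
\[
(s_{q'} \cdot [w](t),\; c(b \cdot y))
\;\Rightarrow\; ([wv](\mu(z)),\; W_{q'}(\mu(b \cdot y))),
\]
and the result encodes $(q',wv,\lambda)$. Thus each move of $M$ corresponds to
four $\Rightarrow$-steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{onerule}]
Take $R'_M$ for the fixed shuttle of Lemma~\ref{shuttle}. Hardness follows from
Claims~\ref{oneLM} and~\ref{onesim} and Theorem~\ref{alternative}, and
membership in $\Sigma^0_1$ from Corollary~\ref{upper}.
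\end{proof}

\section{A Polynomial-Time Case}

Condition~(iii) ensures that two roots determine which equation to use in
unification. For generalization it is natural to ask that two roots determine
the common head.

\begin{defn}
For a symbol $a$, let $\In(a)$ consist of $a$ and all $f$ such that some rule
has root pair $(f,a)$. An $LM$-system is \textbf{co-deterministic} if
$\In(a) \cap \In(b)$ has at most one element whenever $a \neq b$.
\end{defn}

\begin{lemma}
Every $LM$-system with at most two rules is co-deterministic.
\end{lemma}

\begin{proof}
Suppose $a \neq b$ and $\In(a) \cap \In(b)$ contains two symbols. By
Lemma~\ref{heads}(b) they are not $a$ and $b$. So one of them is some
$f \notin \{a,b\}$, which requires rules with root pairs $(f,a)$ and $(f,b)$.
The other requires a third rule.
\end{proof}

By Theorem~\ref{onerule}, co-determinism does not give decidability for terms.
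For strings it gives the following.

\begin{theorem}\label{poly}
Given a co-deterministic string $LM$-system $R$ and two terms, one can decide in
polynomial time whether the terms have an lgg, and compute one if they do. One
can also decide in polynomial time whether such a system is unitary.
\end{theorem}

Fix such a system, and let $\rho \geq 1$ be a bound on the total length of its
rules. For a pair $\bt$, the tree $D(\bt)$ is a path. A step with principal head
$f$ can be carried out in two parts. First, each component whose root is not $f$
is \emph{expanded}: its prefix $r$ is replaced by $l$, for the appropriate rule
$l \to r$. Then $f$ is deleted from both components.

A \emph{control} is a pair $K = (K_1,K_2)$ of non-empty proper suffixes of
left-hand sides that have different first letters. There are at most $\rho^2$
controls. Theorem~\ref{nooverlap} has the following consequence.
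\begin{itemize}
\item[(N)] Suppose $L_1$ and $L_2$ have the same first letter, one of them is a
  left-hand side, and the other is the left-hand side of another rule or a
  non-empty proper suffix of a left-hand side. Then neither is a prefix of the
  other. Hence $L_1 = PK_1$ and $L_2 = PK_2$ for a non-empty word $P$ and a
  control $(K_1,K_2)$.
\end{itemize}
The next two claims show that the path is soon governed by a sequence of
controls that does not depend on the rest of the terms.

\begin{claim}\label{enter}
Let $\bt$ be a pair of irreducible terms of total length $n$. Within $n + \rho$
steps, the path $D(\bt)$ ends or reaches a configuration $(K_1z_1, K_2z_2)$ in
which $(K_1,K_2)$ is a control.
\end{claim}

\begin{proof}
Until both components have been expanded, every step deletes a letter from a
component that has never been expanded. There are at most $n$ such steps. In the
next step, if there is one, some component is expanded for the first time; say
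the first. If the second is expanded too, then the two begin with the left-hand
sides of different rules.

Otherwise, let $l$ be the left-hand side introduced by the last expansion of the
second component. Since then the same non-empty word has been deleted from both
components. This word is a factor of the irreducible term $t_1$, so it does not
contain $l$. Hence the second component still begins with a non-empty proper
suffix of $l$.

In both cases (N) applies, and we reach a control after $|P| \leq \rho$ steps.
\end{proof}

\begin{claim}\label{round}
From a control $K$ one can determine in polynomial time that one of the
following holds, and find the data in the second case.
\begin{itemize}
\item[(a)] Every configuration $(K_1z_1,K_2z_2)$ is stuck.
\item[(b)] There are a control $K'$ and words $\alpha_i,\beta_i$ of length at
  most $\rho$ with the following property. A configuration $(K_1z_1,K_2z_2)$ is
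  stuck unless $z_i = \alpha_i z_i'$ for $i = 1,2$, and in that case it leads to
  $(K_1'\beta_1z_1', K_2'\beta_2z_2')$ in at least one and at most $\rho$ steps.
\end{itemize}
\end{claim}

\begin{proof}
Let $a_i$ be the first letter of $K_i$. A head must lie in
$\In(a_1) \cap \In(a_2)$. If this set is empty, (a) holds. Otherwise let $f$ be
its only element. If $a_i = f$, put $L_i = K_i$ and
$\alpha_i = \beta_i = \lambda$. If $a_i \neq f$, let $L_i \to r$ be the rule with
root pair $(f,a_i)$. When neither of $r$ and $K_i$ is a prefix of the other,
(a) holds. Otherwise write $K_i\alpha_i = r\beta_i$, where one of $\alpha_i$ and
$\beta_i$ is empty.

By Lemma~\ref{heads}(c), $f$ is a head exactly when $z_i = \alpha_iz_i'$ for
both $i$. After expansion the components are then $L_i\beta_iz_i'$. Since
$a_1 \neq a_2$, (N) applies to $L_1$ and $L_2$ and yields~$K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
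By Theorems~\ref{onestep} and~\ref{nooverlap}, the input terms can be normalized
with at most one rewrite step for each letter. So assume that they are
irreducible, of total length $n$. By Claims~\ref{enter} and~\ref{round}, within
$T = n + \rho + \rho^3$ steps the path ends or reaches a configuration
$(K_1z_1,K_2z_2)$ whose control $K$ lies on a cycle of the partial map
$K \mapsto K'$. At that point $|z_1| + |z_2| \leq n + 2\rho T$.

Call one trip around this cycle a \emph{lap}. A lap has at most $\rho^3$ steps,
and it acts on each $z_i$ by a composition of partial maps of the form
$\alpha z \mapsto \beta z$. The map $\alpha z \mapsto \beta z$ followed by
$\alpha' z \mapsto \beta' z$ is
\[
\alpha z \mapsto \beta'\gamma z \ \text{ if } \beta = \alpha'\gamma, \qquad
\alpha\gamma z \mapsto \beta' z \ \text{ if } \alpha' = \beta\gamma,
\]
and is nowhere defined otherwise. So in polynomial time we either find that no
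lap can be completed, or compute words $A_i$ and $B_i$ such that a lap acts on
$z_i$ by $A_iz \mapsto B_iz$. In the latter case, call $K$ \emph{persistent} if
$A_i$ is a prefix of $B_i$ for both $i$.

If $K$ is persistent and the first lap is completed, then all laps are completed
and the path is infinite. Suppose instead that some $A_i$ is not a prefix of
$B_i$. If $|B_i| \geq |A_i|$, a second lap cannot be completed. If
$|B_i| < |A_i|$, every lap shortens $z_i$. Consequently a finite path has at
most
\[
T + (n + 2\rho T + 2)\rho^3
\]
steps. We follow the path until it ends or exceeds this bound. By
Theorem~\ref{alternative}, an lgg exists exactly if it ends, and the word of
principal heads along the path, applied to a variable, is then an lgg.

The same analysis shows that some pair has an infinite path if and only if there
is a persistent control $K$ for which $K_1A_1$ and $K_2A_2$ are irreducible.
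Indeed, an infinite path contains a configuration with such prefixes, and
conversely $(K_1A_1x, K_2A_2x)$ then starts an infinite path. This condition can
be tested for all controls in polynomial time.
\end{proof}

Thus a string $LM$-system with an undecidable lgg problem has at least three
rules. We do not know whether three are enough.

\begin{thebibliography}{99}

\bibitem{Dual}
Z.~Ak\c{c}am, K.~A. Cornell, D.~S. Hono~II, P.~Narendran, and A.~Pulver.
\newblock On problems dual to unification: The string-rewriting case.
\newblock arXiv:2103.00386, 2021.

\bibitem{Alpuente}
M.~Alpuente, S.~Escobar, J.~Espert, and J.~Meseguer.
\newblock A modular order-sorted equational generalization algorithm.
\newblock {\em Information and Computation}, 235:98--136, 2014.

\bibitem{Term}
F.~Baader and T.~Nipkow.
\newblock {\em Term Rewriting and All That}.
\newblock Cambridge University Press, 1998.

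\bibitem{BGLN}
C.~Bouchard, K.~A. Gero, C.~Lynch, and P.~Narendran.
\newblock On forward closure and the finite variant property.
\newblock In {\em FroCoS 2013}, LNCS 8152, pages 327--342. Springer, 2013.

\bibitem{Burghardt}
J.~Burghardt.
\newblock E-generalization using grammars.
\newblock {\em Artificial Intelligence}, 165(1):1--35, 2005.

\bibitem{Semirings}
D.~M. Cerna.
\newblock Anti-unification and the theory of semirings.
\newblock {\em Theoretical Computer Science}, 848:133--139, 2020.

\bibitem{Unital}
D.~M. Cerna and T.~Kutsia.
\newblock Unital anti-unification: Type and algorithms.
\newblock In {\em FSCD 2020}, LIPIcs 167, 2020.

\bibitem{Survey}
D.~M. Cerna and T.~Kutsia.
\newblock Anti-unification and generalization: A survey.
\newblock In {\em IJCAI 2023}. arXiv:2302.00277.

\bibitem{Conway}
J.~H. Conway.
\newblock FRACTRAN: A simple universal programming language for arithmetic.
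\newblock In {\em Open Problems in Communication and Computation}, pages 4--26.
  Springer, 1987.

\bibitem{Garside}
P.~Dehornoy, F.~Digne, E.~Godelle, D.~Krammer, and J.~Michel.
\newblock {\em Foundations of Garside Theory}.
\newblock European Mathematical Society, 2015.

\bibitem{EGH}
J.~Endrullis, C.~Grabmayer, and D.~Hendriks.
\newblock Complexity of Fractran and productivity.
\newblock In {\em CADE-22}, LNCS 5663, pages 371--387. Springer, 2009.

\bibitem{FU}
T.~Flaminio and S.~Ugolini.
\newblock Generalization of terms via universal algebra.
\newblock arXiv:2502.18259, 2025.

\bibitem{Friedman}
E.~P. Friedman.
\newblock The inclusion problem for simple languages.
\newblock {\em Theoretical Computer Science}, 1(4):297--316, 1976.

\bibitem{GBN}
K.~Gero, C.~Bouchard, and P.~Narendran.
\newblock Some notes on basic syntactic mutation.
\newblock In {\em UNIF 2012}, EPiC Series in Computing 24, pages 17--27.
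  EasyChair, 2014.

\bibitem{Notes}
D.~S. Hono~II, N.~Galatage, K.~A. Gero, P.~Narendran, and A.~Subburathinam.
\newblock Notes on Lynch-Morawska systems.
\newblock arXiv:1604.06139, 2016.

\bibitem{Strings}
D.~S. Hono~II, P.~Narendran, and R.~Veras.
\newblock Lynch-Morawska systems on strings.
\newblock arXiv:1604.06509, 2016.

\bibitem{LM}
C.~Lynch and B.~Morawska.
\newblock Basic syntactic mutation.
\newblock In {\em CADE-18}, LNCS 2392, pages 471--485. Springer, 2002.

\bibitem{Plotkin}
G.~D. Plotkin.
\newblock A note on inductive generalization.
\newblock {\em Machine Intelligence}, 5:153--163, 1970.

\bibitem{Reynolds}
J.~C. Reynolds.
\newblock Transformational systems and the algebraic structure of atomic
  formulas.
\newblock {\em Machine Intelligence}, 5:135--151, 1970.

\end{thebibliography}

\section{Appendix}

The first system below is the example of an $LM$-system with an infinite
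congruence class given in~\cite[Lemma~6.1]{Notes}. It shows that the finiteness
condition in Corollary~\ref{upper} is not necessary.

\begin{lemma}
The $LM$-system $\{fgh \to g\}$ is unitary.
\end{lemma}

\begin{proof}
A step on a pair either deletes the same letter from both components, or takes
components $f\,s$ and $g\,t$ to $s$ and $gh\,t$. So the number of occurrences of
$f$ decreases, or it stays the same and the total length decreases. Hence
$D(\bt)$ is finite for every pair $\bt$, and Theorem~\ref{alternative}(a)
applies.
\end{proof}

\begin{lemma}
The system $\{ffgh \to g\}$ is a nullary $LM$-system.
\end{lemma}

\begin{proof}
The rule decreases length and has no overlaps, and its right-hand side gives no
further equation. A $\rhd$-step deletes the first letter or replaces an initial
$g$ by $fgh$. No step increases the number of occurrences of $g$, so a cycle
deletes no $g$. The part of the term after the first $g$ is then unchanged by
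deletions and lengthened by replacements. A cycle would thus consist of
deletions only, which is impossible. By Lemma~\ref{check} the system is an
$LM$-system.

For every $i \geq 0$, the child of $(fgh^ix,\, gh^iy)$ is
$(gh^ix,\, fgh^{i+1}y)$, whose child is $(fgh^{i+1}x,\, gh^{i+1}y)$. By
Theorem~\ref{alternative}(b), the terms $f(g(x))$ and $g(y)$ have no minimal
generalization.
\end{proof}

\end{document}
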